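\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\IR}{\mathbb{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tow}{tow}
\newcommand{\tl}{\mathsf{left}}
\newcommand{\tr}{\mathsf{right}}
\newcommand{\tm}{\mathsf{mid}}

\title{Iterated-Logarithm Decision Times\\ for Set Consensus with Range Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the decision time of deterministic $k$-set consensus in dynamic rooted networks when decisions need only lie in the range of the initial values.
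With $n$ processes and $Q$ possible initial values, the quantized amortized midpoint algorithm reaches two decision values in $O(n\log Q)$ rounds.
We show that each further decision value saves exactly one logarithm: for every fixed $k\geq 2$, all $n>k$, and large $Q$, the optimal decision time is $\Theta(n\log^{(k-1)}Q)$, where $\log^{(s)}$ is the $s$-fold iterated logarithm.
The algorithm works with anonymous processes that know~$n$, and the lower bound allows identifiers and unbounded messages.
For $d$-dimensional values, with validity required in each coordinate and $k>d$, the number of logarithms is exactly $\lfloor (k-1)/d\rfloor$.
For fixed $n$, the same hierarchy holds for wait-free step complexity with read/write registers.
Finally, when decisions must lie in the convex hull of the initial values, we show that the number of decision values needed for $s$ logarithms is linear in $s$ in each fixed dimension, although our two bounds on this number differ for $d\geq2$.
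\end{abstract}

\section{Introduction}

The subject of this paper is {\em $k$-set consensus}, in which each of $n$ processes starts with a value and at most $k$ distinct values may be decided~\cite{Cha93}.
If every decision has to be an initial value, then the problem has no wait-free solution for $k<n$~\cite{BG93,HS99,SZ00}.
When values are measurements, positions, or clock readings, it is natural to ask only that decisions lie between the least and the greatest initial value.
We call this condition {\em range validity}.

Charron-Bost, F\"ugger, and Nowak~\cite{CBFN16} observed that this change of validity condition removes the impossibility.
With $Q$ possible initial values, their quantized amortized midpoint algorithm solves $2$-set consensus in $O(n\log Q)$ rounds in any dynamic network whose communication graphs are all rooted.
It does so by solving approximate consensus to the precision of the quantization, a task that takes $\Omega(n\log Q)$ rounds~\cite{FNS21}.
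But set consensus does not require the decisions to be close to each other.
So what is its own cost, and what can be gained from allowing more than two values?

Our contributions are the following.
All algorithms are deterministic, and asymptotic bounds are for fixed $k$ and $d$, for $n>k$, and for large $Q$.
\begin{enumerate}
\item We give an algorithm for $k$-set consensus with range validity, $k\geq 2$, that decides in $(n-1)(\log_2^{(k-1)}Q+O(k))$ rounds in anonymous rooted networks of known size.
Thus three values can be reached in $O(n\log\log Q)$ rounds, four values in $O(n\log\log\log Q)$ rounds, and so on.

\item We prove a matching lower bound of $\Omega(n\log^{(k-1)}Q)$ rounds for arbitrary algorithms in the network model of all rooted graphs.
In particular, no $k<n$ permits a decision time independent of~$Q$.

\item We prove both bounds for vectors with $d<k$ coordinates, with range validity in each coordinate.
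The optimal decision time is
$$\Theta\big(n\log^{(s)}Q\big)\qquad\text{with}\qquad s=\lfloor (k-1)/d\rfloor\,.$$
Each logarithm thus costs exactly $d$ decision values.
For fixed $n$, the wait-free step complexity with read/write registers is $\Theta(\log^{(s)}Q)$.

\item We consider the stronger requirement that decisions be points of the convex hull of the initial vectors.
To decide in $O(n\log^{(s)}Q)$ rounds, $sd+1$ values are then necessary and $(s+1)d(d+1)/2-d+1$ values are sufficient.
\end{enumerate}

The influence of the validity condition on set consensus has mostly been studied as a question of solvability~\cite{dPMR99,AFGNW26}.
Round lower bounds for set consensus in dynamic networks, such as the one in~\cite{FNP25}, concern the classical validity condition.
Approximate agreement on graphs and complexes~\cite{NR19,AR26,RV26} uses validity conditions of convex type, but requires decisions to be adjacent in a prescribed structure.
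For approximate consensus itself, the dependence on the precision is logarithmic~\cite{HS06,FNS21}.
To our knowledge, no bound sublogarithmic in $Q$ was known for set consensus with range validity and fixed $k<n$.

Several of our tools come from earlier work.
Recursing on the length of common binary prefixes is the idea behind deterministic coin tossing~\cite{CV86} and, closer to our problem, behind differentially private algorithms for finding a point in the range of a data set~\cite{BNS13,BNSV15}.
A direct use of this recursion would multiply the number of decision values by a constant at each level; we show how to add only one.
Our hard input distribution is related to the one of Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV15} and to the stepping-up construction of Ramsey theory~\cite{EHR65}.
We combine it with the topological argument for set consensus~\cite{BG93,HS99,SZ00} and with the use of directed paths to delay information, as in~\cite{FNS21}.

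Section~\ref{sec:model} defines the model and the problems, and Section~\ref{sec:chains} collects three facts on nonsplit rounds.
The algorithms for range validity are in Section~\ref{sec:upper} and the lower bounds are in Section~\ref{sec:lower}.
Section~\ref{sec:convex} treats convex validity.

\section{Set consensus and uniform algorithms}\label{sec:model}

We use the round-based model of~\cite{CS09,CBFN16}.
In each round, an adversary chooses a {\em communication graph}, which is a directed graph on the $n$ processes with all self-loops.
Every process receives the states of its incoming neighbors and computes its next state from them.
Process $p$ has {\em heard of\/} process $q$ if some chain of messages leads from the initial state of $q$ to the current state of~$p$.

A graph is {\em rooted\/} if some node has a directed path to every node, and {\em nonsplit\/} if every two nodes have an incoming neighbor in common.
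In the {\em rooted model\/} the adversary may choose any rooted graph in each round, and in the {\em nonsplit model\/} any nonsplit graph.

We write $\lg x=\log_2\max(x,2)$ and denote by $\lg^{(s)}$ the $s$-fold iterate of $\lg$, with $\lg^{(0)}x=x$.

\subsection{Range validity and convex validity}

Let $Q\geq2$ and $d\geq 1$.
Unless stated otherwise, initial values belong to $V=\{0,\dots,Q-1\}^d$.
For $d=1$ this is the quantized setting of~\cite{CBFN16}, up to scaling.
An algorithm {\em solves $k$-set consensus with range validity\/} if all its executions satisfy the following conditions:
\begin{description}
\item{\em Termination.} Every process irrevocably decides a point of $\IR^d$.
\item{\em $k$-Agreement.} At most $k$ distinct points are decided.
\item{\em Range validity.} For each $i$, the $i$-th coordinate of every decision lies between the least and the greatest $i$-th coordinate of the initial values.
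\end{description}
For {\em convex validity}, the last condition is replaced by the requirement that every decision be in the convex hull of the initial values.
Convex validity implies range validity, and the two coincide for $d=1$.
The {\em decision time\/} of an algorithm is the least $T$ such that, in every execution, all processes have decided by the end of round~$T$.

\subsection{Uniform algorithms}

We call an algorithm {\em uniform\/} if it uses no identifiers, computes each new state from the old state and the {\em set\/} of received states, decides after a fixed number of rounds, and is correct in the nonsplit model for every number of processes.
Such algorithms can be amortized in the sense of~\cite{CBFN16}.

\begin{prop}[\cite{CBFN15,CBFN16}]\label{prop:amortize}
A uniform algorithm with $t$ rounds can be executed in $(n-1)t$ rounds of the rooted model by anonymous processes that know~$n$.
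\end{prop}

Indeed, the product of $n-1$ rooted graphs is nonsplit~\cite{CBFN15}, so processes simulate one nonsplit round by relaying sets of states for $n-1$ rounds.

We will repeatedly use the following {\em locality\/} property.
The decision of $p$ does not change if the processes that $p$ has not heard of are given the initial value of~$p$.
Hence, under either validity condition, this decision is valid with respect to the initial values of the processes that $p$ has heard of.

\section{Nonsplitness and chains of values}\label{sec:chains}

All rounds in this section are nonsplit.
The first lemma is a standard doubling argument.

\begin{lem}\label{lem:flood}
Suppose that the processes hold at most $m$ distinct values and relay all values they know.
After $\lceil\log_2m\rceil$ rounds, some value is known to all processes.
\end{lem}

\begin{proof}
After $h$ rounds, any $2^h$ processes have all heard of one common process.
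To see this, group them in pairs, replace each pair by a common incoming neighbor in the last round, and use induction.
If each value were unknown to some process, then there would be at most $m$ processes with no value known to all of them.
\end{proof}

The next lemma implements barycentric agreement~\cite{HKR13} in a number of rounds that does not depend on~$n$.

\begin{lem}\label{lem:chain}
Suppose that the processes hold at most $m$ distinct values.
There is a uniform algorithm with at most $2\lceil\log_2m\rceil+1$ rounds that gives each process $p$ a nonempty set $S_p$ of these values, such that the sets $S_p$ are totally ordered by inclusion.
In particular, there are no more distinct sets than distinct values.
\end{lem}

\begin{proof}
The processes first apply Lemma~\ref{lem:flood}.
Then $p$ gives weight $w_p(v)=1$ to each value $v$ that it knows and weight $0$ to all others.
In each of the next $\lceil\log_2m\rceil+1$ rounds, it replaces $w_p(v)$ by the midpoint of the least and the greatest weight that it receives for~$v$.

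Suppose that the weights for $v$ lie in $[a,b]$ before a round.
Two processes that both receive the weight $c$ obtain midpoints in $[(a+c)/2,(c+b)/2]$.
Each round thus halves the spread, and in the end $|w_p(v)-w_q(v)|<1/m$ for all $p$, $q$, and~$v$.
Moreover, a value that was known to all still has weight $1$ everywhere.

The set consisting of $0$ and the weights of $p$ contains $1$ and has at most $m+1$ elements.
So two consecutive elements differ by at least $1/m$.
Let $S_p$ be the set of values whose weight lies above the first such gap.
If $u\in S_p\setminus S_q$ and $v\in S_q\setminus S_p$, then
$$\frac2m\leq\big(w_p(u)-w_p(v)\big)+\big(w_q(v)-w_q(u)\big)<\frac2m\,,$$
which is a contradiction.
\end{proof}

Attaching a bit to each value may double the number of distinct states.
One round reduces this doubling to an increase by one.

\begin{lem}\label{lem:bit}
Suppose that each process holds a pair $(v,b)$, where $b\in\{0,1\}$ and $v$ is one of at most $m$ elements of a totally ordered set.
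In one round, let a process that receives only bits $0$ adopt the greatest received $v$ with bit $0$, and let every other process adopt the least received $v$ with bit~$1$.
Then at most $m+1$ distinct pairs remain.
\end{lem}

\begin{proof}
If $p$ adopts $(v,0)$ and $q$ adopts $(v',1)$, then the value $u$ of a common incoming neighbor satisfies $v'\leq u\leq v$.
Hence at most one value occurs with both bits.
\end{proof}

\section{Recursive algorithms for range validity}\label{sec:upper}

For $d=1$, we construct uniform algorithms ${\cal A}_k(Q)$ that solve $k$-set consensus with range validity and decide integers.

\subsection{A logarithmic-time algorithm for two values}

Algorithm ${\cal A}_2(Q)$ is the quantized midpoint algorithm of~\cite{CBFN16}.
In each round, a process adopts the midpoint of the least and the greatest received value, rounded down.
As in the proof of Lemma~\ref{lem:chain}, a spread of $\delta$ becomes at most $\delta/2$ before rounding, and so at most $\lceil\delta/2\rceil$ after rounding.
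After $\lceil\log_2Q\rceil$ rounds the spread is at most~$1$, and at most two values remain.

\subsection{One more value, one more logarithm}

A {\em block of level\/} $\ell\geq0$ is a set of the form $\{j2^\ell,\dots,(j+1)2^\ell-1\}$ with $j\geq0$ an integer.
For nonnegative integers $u$ and $v$, let $\lambda(u,v)$ be the least level of a block containing both.
Then
\begin{equation}\label{eq:ultra}
\lambda(u,v)\leq\max\big(\lambda(u,y),\lambda(v,y)\big)
\end{equation}
for every nonnegative integer~$y$.
The {\em level\/} of an integer interval $[u,v]$ is $\lambda(u,v)$.

A block $B=\{a,\dots,b\}$ has three {\em marks}, namely $\tl(B)=a$, $\tr(B)=b$, and $\tm(B)=\lfloor(a+b)/2\rfloor$.
A pair $(B,\theta)$ with {\em type\/} $\theta\in\{\tl,\tm,\tr\}$ stands for the mark $\theta(B)$.
Algorithm~\ref{algo:rec} solves set consensus on levels, of which there are only $\lceil\log_2Q\rceil+1$, and then turns levels into marks.

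\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\STATE {\bf one round:} exchange initial values, and let $I_p$ be the smallest interval containing the received values
\STATE run ${\cal A}_k(\lceil\log_2Q\rceil+1)$ on the level of $I_p$, and let $\ell$ be its decision; during these rounds, also relay an interval $I$ of least level and an interval $I'$ of greatest level among the $I_q$ heard of
\STATE let $B$ be the block of level $\ell$ containing $I$, and choose a type $\theta$ with $\theta(B)\in I'$
\STATE {\bf one round:} exchange the pairs $(B,\theta)$\\
\quad if some received pair has type $\tm$, adopt such a pair\\
\quad otherwise, if both $\tl$ and $\tr$ are received, adopt the smallest received block with type $\tm$\\
\quad otherwise, keep $(B,\theta)$
\STATE {\bf one round:} exchange the pairs $(B,\theta)$\\
\quad if all received pairs have type $\tm$, adopt the largest received block with type $\tm$\\
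\quad otherwise, adopt the smallest received block with the received type that differs from $\tm$
\STATE decide $\theta(B)$
\end{algorithmic}
\caption{Algorithm ${\cal A}_{k+1}(Q)$ for $k\geq2$, code of process $p$}
\label{algo:rec}
\end{algorithm}

\begin{thm}\label{thm:scalar}
For all $s\geq1$ and $Q\geq2$, the uniform algorithm ${\cal A}_{s+1}(Q)$ solves $(s+1)$-set consensus with range validity on $\{0,\dots,Q-1\}$ in at most $\lg^{(s)}Q+3s$ nonsplit rounds.
\end{thm}

\begin{proof}
We assume that ${\cal A}_k$ is correct and consider an execution of ${\cal A}_{k+1}(Q)$.
Call a number {\em valid\/} if it lies in the range of the initial values.
By nonsplitness the intervals $I_p$ intersect pairwise, so they all contain a common integer $z$, which is valid.
Let $B_\ell$ be the block of level $\ell$ containing~$z$.

We first check line~3.
By locality, $\ell$ is at least the level of $I$ and at most the level of~$I'$.
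So $I$ lies in a block of level $\ell$, and this block is $B_\ell$ because $z\in I$.
If the level of $I'$ exceeds $\ell$, then $I'$ meets $B_\ell$ without being contained in it, and hence contains $\tl(B_\ell)$ or $\tr(B_\ell)$.
If the level of $I'$ equals $\ell$, then either $\ell=0$ and $I'=\{z\}$, or $I'$ meets both halves of $B_\ell$.
In both cases $I'$ contains $\tm(B_\ell)$.
Thus after line~3 every process holds a valid mark.
The blocks in use all contain $z$, so they are nested, and there are at most $k$ of them.
Lines~4 and~5 introduce no new block.

If $B'\subseteq B$ are two of these blocks, then
$$\tl(B)\leq\tl(B')\leq z\leq\tr(B')\leq\tr(B)\,.$$
So if the left mark of $B$ is valid, then so is that of $B'$, and likewise for right marks.
If both marks of $B'$ are valid, then so is $\tm(B')$.
It follows that lines~4 and~5 preserve validity.

A process has type $\tl$ after line~4 only if it received no other type, and the same holds for $\tr$.
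By nonsplitness, at most one of these two types survives line~4.
Line~5 is therefore the round of Lemma~\ref{lem:bit}, with blocks ordered by inclusion and with bit $0$ standing for $\tm$.
Hence at most $k+1$ values are decided.

To count rounds, let $Q_0=Q$ and $Q_{i+1}=\lceil\log_2Q_i\rceil+1$.
Algorithm ${\cal A}_{s+1}(Q)$ takes $3(s-1)+Q_s-1$ rounds.
Since $\log_2(y+4)\leq\lg y+2$ for $y\geq0$, induction gives $Q_i\leq\lg^{(i)}Q+4$, and the bound follows.
\end{proof}

With Proposition~\ref{prop:amortize}, the choice $s=\log^*Q$ yields $O(\log^*Q)$ decision values in $O(n\log^*Q)$ rounds of the rooted model.
By replacing values with their ranks, the algorithm also applies to any known set of $Q$ real numbers, and its decisions then belong to this set.

\subsection{Vector values}

\begin{thm}\label{thm:upper}
Let $k>d\geq1$ and $s=\lfloor(k-1)/d\rfloor$.
There is a uniform algorithm that solves $k$-set consensus with range validity on $\{0,\dots,Q-1\}^d$ in at most $\lg^{(s)}Q+5k$ nonsplit rounds.
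In the rooted model, anonymous processes that know $n$ can thus decide in $(n-1)(\lg^{(s)}Q+5k)$ rounds.
\end{thm}

\begin{proof}
The processes run ${\cal A}_{s+1}(Q)$ on all coordinates in parallel.
This leaves at most $s+1$ values in each coordinate, and so at most $(s+1)^d\leq2^{sd}$ vectors.
They apply Lemma~\ref{lem:chain} to these vectors, and $p$ decides the coordinatewise maximum of $S_p$.
Range validity is preserved.

Since the sets $S_p$ are nested, the decisions form a chain in the coordinatewise order.
Each coordinate increases at most $s$ times along this chain, so there are at most $sd+1\leq k$ decisions.
The number of rounds is at most $\lg^{(s)}Q+3s+2sd+1\leq\lg^{(s)}Q+5k$.
\end{proof}

\section{Lower bounds on decision times}\label{sec:lower}

In this section algorithms are arbitrary.
They may use identifiers and the value of $n$, and they may decide points outside~$V$.
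We show that some small set of initial values must lead to many different decisions over all executions.
This requires many executions, and hence many rounds.

\subsection{From rooted graphs to snapshots}

An ordered partition of the processes defines a {\em snapshot graph}, in which each process receives from its own class and from all earlier classes.
The model of all snapshot graphs is the iterated immediate snapshot model~\cite{BG97}; we call it the {\em snapshot model}.

\begin{lem}\label{lem:simulation}
Let $n>k$ and $h=\lfloor n/(k+1)\rfloor$.
If $n$ processes can solve $k$-set consensus with range validity in $T$ rounds of the rooted model, then $k+1$ processes can solve it in $\lceil T/h\rceil$ rounds of the snapshot model.
\end{lem}

\begin{proof}
Arrange the $n$ processes in $k+1$ disjoint directed paths, each with at least $h$ nodes.
Simulator $i$ maintains the states of path $i$, all of whose processes start with the simulator's initial value.
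Given a snapshot graph $G$ on the simulators, let $\hat G$ consist of the paths, the self-loops, and an edge from the last node of path $i$ to the first node of path $j$ for every edge $(i,j)$ of $G$ with $i\neq j$.
The graph $\hat G$ is rooted, at the first node of any path whose simulator is in the first class.

One round with graph $G$ simulates $h$ rounds with graph $\hat G$.
A message entering a path during these rounds cannot affect the state of its last node before the end of the $h$-th round.
So the $h$ messages sent by this node depend only on the states of its own path before these rounds.
Simulator $j$ receives these states from each of its incoming neighbors in $G$, and can therefore advance its own path by $h$ rounds.
It decides the value that its first node decides.
\end{proof}

\subsection{Decisions common to many executions}

Fix an algorithm that solves $k$-set consensus with range validity for $k+1$ processes in the snapshot model.
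By K\H{o}nig's lemma, it has a finite decision time~$t$.
For $X\subseteq V$, let $\Dec(X)$ be the finite set of all points decided in executions whose initial values belong to~$X$.

We use the following standard fact~\cite{HKR13,Koz12}.
Consider a triangulated $k$-dimensional polytope in which each vertex carries a process and an initial value, and each $k$-simplex carries all $k+1$ processes.
Run $t$ snapshot rounds from every $k$-simplex in all possible ways.
Then the resulting full-information states are the vertices of a subdivision of the triangulation, whose $k$-simplices are the executions.
Each state lies in the relative interior of the simplex spanned by the original vertices that it has heard of.

\begin{lem}\label{lem:sperner}
Let $\sigma_1,\dots,\sigma_d\subseteq\{0,\dots,Q-1\}$ be nonempty sets with $\sum_i(|\sigma_i|-1)\geq k$.
For $x\in\sigma_i$, let $X_{i,x}$ be the set of points of $\sigma_1\times\dots\times\sigma_d$ whose $i$-th coordinate differs from~$x$.
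Then there is an index $i$ such that
$$\bigcap_{x\in\sigma_i}\Dec(X_{i,x})\neq\emptyset\,.$$
\end{lem}

\begin{proof}
Suppose not.
For every $y\in\IR^d$ and every $i$, choose $\pi_i(y)\in\sigma_i$ with $y\notin\Dec(X_{i,\pi_i(y)})$, and let $\pi=(\pi_1,\dots,\pi_d)$.
Consider the product of $d$ simplices whose vertices are named by $\sigma_1,\dots,\sigma_d$.
The vertex set $X_\Phi$ of a face $\Phi$ of this polytope is a product of nonempty subsets of the~$\sigma_i$.
We have
\begin{equation}\label{eq:face}
y\in\Dec(X_\Phi)\ \Longrightarrow\ \pi(y)\in X_\Phi\,,
\end{equation}
since $\pi(y)\notin X_\Phi$ implies $X_\Phi\subseteq X_{i,\pi_i(y)}$ for some~$i$.

Let $\Pi$ be a face of dimension $k$, and take its barycentric subdivision.
To the barycenter of each face $\Phi$ of $\Pi$, assign the process numbered $\dim\Phi\in\{0,\dots,k\}$ and an initial value in $X_\Phi$.
Subdivide further by $t$ snapshot rounds.
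Map each state with decision $y$ to the vertex $\pi(y)$, and extend this map affinely on each simplex.

A state that lies in a face $\Phi$ has heard only of initial values in $X_\Phi$.
As in the locality argument, its decision belongs to $\Dec(X_\Phi)$.
By~(\ref{eq:face}), our map therefore sends each face of $\Pi$ into itself.
Its restriction to the boundary of $\Pi$ is then homotopic to the identity, so its image contains the interior of~$\Pi$.
But by $k$-agreement, each simplex is mapped onto the convex hull of at most $k$ points.
The image is thus a finite union of polytopes of dimension less than $k$, which is a contradiction.
\end{proof}

If $k\leq d$, the lemma applies with all $\sigma_i=\{0,1\}$ and gives a decision whose $i$-th coordinate is both $0$ and~$1$.
By Lemma~\ref{lem:simulation}, the problem is therefore unsolvable in the rooted model when $k\leq d$ and $k<n$.

\subsection{A hard distribution of initial values}

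Let $R$ be a map that assigns a set of integers to each set of $r$ integers.
A {\em witness\/} for a set $\tau$ of $r+1$ integers is an integer $y\in[\min\tau,\max\tau]$ that belongs to $R(\tau\setminus\{x\})$ for every $x\in\tau$.
Define $\tow_0(N)=N$ and $\tow_{r+1}(N)=2^{\tow_r(N)}$.

\begin{lem}\label{lem:hard}
Let $r\geq0$ and $N\geq1$, and let $W$ be a set of $\tow_r(N)$ consecutive integers.
There is a random $(r+1)$-element subset $\tau$ of $W$ with the following property.
For every $L$ and every map $R$ whose values have at most $L$ elements, the probability that $\tau$ has a witness is at most $2^rL/N$.
\end{lem}

\begin{proof}
For $r=0$, take a uniformly random singleton.
It has a witness only if its element is in $R(\emptyset)$.

Assume the statement for $r$, and let $M=\tow_r(N)$.
After a translation, we have to treat $W=\{0,\dots,2^M-1\}$.
Let $A$ be the random $(r+1)$-element subset of $\{1,\dots,M\}$ given by the induction hypothesis.
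Independently of $A$, choose $z$ uniformly in $W$, and then choose $u_1,\dots,u_M$ independently, with $u_\ell$ uniform among the integers $u\in W$ with $\lambda(z,u)=\ell$.
Set
$$\tau=\{z\}\cup\{u_\ell\mid\ell\in A\}\,,$$
and write $\alpha=\min A$, $\beta=\max A$, and $z'=u_\alpha$.

For $\ell>\alpha$, the conditions $\lambda(z,u)=\ell$ and $\lambda(z',u)=\ell$ are equivalent.
Hence, given $A$, exchanging $z$ and $z'$ preserves the joint distribution of $z$, $z'$, and the $u_\ell$ with $\ell\in A\setminus\{\alpha\}$.
The exchange also leaves $\tau$ unchanged.
By~(\ref{eq:ultra}), every witness $y$ satisfies $\lambda(z,y)\geq\alpha$ or $\lambda(z',y)\geq\alpha$.
Therefore
$$\Pr[\tau\text{ has a witness}]\leq2\Pr[\tau\text{ has a witness }y\text{ with }\lambda(z,y)\geq\alpha]\,.$$

Now fix $z$ and $u_1,\dots,u_M$.
For an $r$-element set $A'\subseteq\{1,\dots,M\}$, let
$$R'(A')=\big\{\lambda(z,y)\ \big|\ y\in W\cap R\big(\{z\}\cup\{u_\ell\mid\ell\in A'\}\big)\big\}\,.$$
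This set has at most $L$ elements, and $R'$ does not depend on~$A$.
Let $y$ be a witness for $\tau$ with $\lambda(z,y)\geq\alpha$.
Since $\tau$ lies in one block of level $\beta$, so does $y$, and thus $\lambda(z,y)\leq\beta$.
Moreover, $\lambda(z,y)\in R'(A\setminus\{\ell\})$ for every $\ell\in A$.
So $\lambda(z,y)$ is a witness for $A$ with respect to $R'$.
Such a witness exists with probability at most $2^rL/N$, which completes the induction.
\end{proof}

\begin{prop}\label{prop:many}
Let $k>d$ and $s=\lfloor(k-1)/d\rfloor$.
For every algorithm that solves $k$-set consensus with range validity for $k+1$ processes in the snapshot model, there is a set $X\subseteq V$ with $|X|\leq4^{k-1}$ and
$$\log_2|\Dec(X)|\geq\lg^{(s)}Q-k\,.$$
\end{prop}

\begin{proof}
Let $L$ be the maximum of $|\Dec(X)|$ over all sets $X$ with at most $(s+2)^d\leq4^{sd}\leq4^{k-1}$ elements, and let $N=d\,2^sL$.
Suppose that $Q\geq\tow_{s-1}(N)+2$.
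Draw independent $s$-element sets $\tau_1,\dots,\tau_d\subseteq\{1,\dots,Q-2\}$ according to Lemma~\ref{lem:hard} with $r=s-1$, and let $\sigma_i=\tau_i\cup\{0,Q-1\}$.
For an $(s-1)$-element set $\rho\subseteq\{1,\dots,Q-2\}$, define
$$R_i(\rho)=\Big\{\lfloor y_i\rfloor\ \Big|\ y\in\Dec\big(\sigma_1\times\dots\times\sigma_{i-1}\times(\rho\cup\{0,Q-1\})\times\sigma_{i+1}\times\dots\times\sigma_d\big)\Big\}\,.$$
The map $R_i$ is independent of $\tau_i$, and its values have at most $L$ elements.
So the probability that some $\tau_i$ has a witness with respect to $R_i$ is at most $d\,2^{s-1}L/N=1/2$.

On the other hand, $\sum_i(|\sigma_i|-1)=d(s+1)\geq k$.
For every outcome, Lemma~\ref{lem:sperner} thus gives an index $i$ and a point $y$ that belongs to $\Dec(X_{i,x})$ for all $x\in\sigma_i$.
By range validity, the choices $x=0$ and $x=Q-1$ give $\min\tau_i\leq y_i\leq\max\tau_i$.
The choices $x\in\tau_i$ give $\lfloor y_i\rfloor\in R_i(\tau_i\setminus\{x\})$.
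So $\lfloor y_i\rfloor$ is a witness for $\tau_i$, and the above probability is~$1$.

This contradiction shows that $Q\leq\tow_{s-1}(N)+1\leq\tow_{s-1}(2N)$.
Since $\log_2d+s\leq sd\leq k-1$, we obtain
$$\lg^{(s)}Q\leq\log_2(2N)=1+\log_2d+s+\log_2L\leq k+\log_2L\,.$$
This proves the proposition.
\end{proof}

\subsection{Optimal decision times}

\begin{thm}\label{thm:main}
Let $1\leq d<k<n$, $Q\geq2$, and $s=\lfloor(k-1)/d\rfloor$.
In the rooted model, the optimal decision time $T$ of deterministic $k$-set consensus with range validity on $\{0,\dots,Q-1\}^d$ satisfies
$$\left\lfloor\frac n{k+1}\right\rfloor\frac{\lg^{(s)}Q-5k^2}{(k+1)\log_2(k+1)}\ \leq\ T\ \leq\ (n-1)\big(\lg^{(s)}Q+5k\big)\,.$$
In particular, $T=\Theta(n\log^{(s)}Q)$ for fixed $k$ and sufficiently large~$Q$.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
For the lower bound, let $h=\lfloor n/(k+1)\rfloor$.
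Lemma~\ref{lem:simulation} gives an algorithm for $k+1$ processes with $t=\lceil T/h\rceil$ snapshot rounds.
There are at most $(k+1)^{k+1}$ snapshot graphs, and each execution has at most $k$ decisions.
Hence
\begin{equation}\label{eq:count}
|\Dec(X)|\leq k\,|X|^{k+1}(k+1)^{(k+1)t}\,.
\end{equation}
With $c=(k+1)\log_2(k+1)$, Proposition~\ref{prop:many} yields
$$\lg^{(s)}Q\leq k+\log_2k+2(k^2-1)+ct\leq3k^2+ct\,.$$
The claim follows from $T\geq h(t-1)$ and $c\leq2k^2$.
\end{proof}

The same hierarchy appears in two other models.

\begin{cor}
Fix $1\leq d<k<n$, and let $s=\lfloor(k-1)/d\rfloor$.
As $Q\to\infty$, deterministic $k$-set consensus with range validity takes $\Theta(\log^{(s)}Q)$ rounds in the nonsplit model.
Its wait-free complexity with read/write registers of unbounded size is $\Theta(\log^{(s)}Q)$ steps per process.
\end{cor}

\begin{proof}
For the nonsplit model, the upper bound is Theorem~\ref{thm:upper}.
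A snapshot graph on $k+1$ processes remains nonsplit when we add processes that receive from everybody and send to none of the first $k+1$.
So the lower bound follows from~(\ref{eq:count}) and Proposition~\ref{prop:many}.

In shared memory, a process simulates a round by writing its state to a fresh register and then reading the $n$ registers of this round.
Of two processes that complete the round, both read the state of the one that wrote first.
A process that never completes the round can be regarded as receiving from everybody.
The simulated rounds are thus nonsplit, and Theorem~\ref{thm:upper} applies.

Conversely, take a wait-free algorithm with at most $t$ steps per process, and define $\Dec$ from the executions in which only $k+1$ fixed processes take steps.
There are at most $(k+1)^{(k+1)t}$ complete schedules of these processes, so~(\ref{eq:count}) holds.
The algorithm solves the finite task of deciding at most $k$ points of $\Dec(X)$, where $X$ is the set of initial values of the participants.
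Every finite task that is wait-free solvable with read/write registers is solvable in the snapshot model~\cite{BG97}.
Applying Proposition~\ref{prop:many} to such a solution gives $t=\Omega(\log^{(s)}Q)$.
\end{proof}

\section{Convex validity}\label{sec:convex}

The lower bound of Theorem~\ref{thm:main} also holds for convex validity, but the algorithm of Theorem~\ref{thm:upper} may leave the convex hull.
We now show that, in fixed dimension, a constant number of additional values still saves a logarithm.
Decisions need not be grid points here.

Throughout this section, $d$ and $s$ are fixed and initial values belong to a known finite set $U\subseteq\IR^d$ with $|U|\geq2$.
We call a set {\em small\/} if it has $|U|^{O(1)}$ elements.
We call an algorithm {\em fast\/} if it is uniform, takes $O(\lg^{(s)}|U|)$ rounds, and has a small set of possible decisions.
By Theorem~\ref{thm:scalar}, algorithm ${\cal A}_{s+1}$ is fast on every small set of real numbers.

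\subsection{Two special cases}

Let $d\geq2$.
We write points as $(x,y)$ with {\em projection\/} $x\in\IR^{d-1}$ and {\em height\/} $y\in\IR$, and we identify $x$ with the vertical line through it.

\begin{lem}\label{lem:lines}
Let $j$ be a constant.
Suppose that the processes hold points of a known small set $W\subseteq\IR^d$ that lie on at most $j$ vertical lines, which need not be known.
Then a fast algorithm decides at most $j(s+1)$ points, all on these lines, with convex validity.
\end{lem}

\begin{proof}
Say that a process knows a line if it knows one of the initial points on it.
By Lemma~\ref{lem:flood}, after relaying points for $\lceil\log_2j\rceil$ rounds, all processes know some common line.
In one more round they exchange what they know, and $p$ selects a line $x_p$ that was known to all its incoming neighbors.
By nonsplitness, every selected line is now known to every process.

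For each line that it knows, a process runs a separate instance of ${\cal A}_{s+1}$ on the heights of $W$, starting from the height of a known point on this line.
It abandons the instance if an incoming neighbor does not take part in it.
All processes take part in the instances of the selected lines.
Process $p$ decides the point on $x_p$ given by the instance of this line.
\end{proof}

\begin{lem}\label{lem:finite}
For every $m$ there is a constant $c$ with the following property.
For each known set $Z$ of at most $m$ points of $\IR^{d-1}$, a uniform algorithm solves $d$-set consensus with convex validity on $Z$, with at most $c$ rounds and at most $c$ possible decisions.
\end{lem}

\begin{proof}
Choose a bounded number of hyperplanes whose closed half-spaces cut out all the polytopes $\conv\sigma$ with $\sigma\subseteq Z$, and triangulate the cells into which they divide $\conv Z$.
This gives a complex $\Gamma$ of bounded size and dimension at most $d-1$, in which each $\conv\sigma$ is a subcomplex $\Gamma_\sigma$.

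Consider the affine map from the abstract simplex with vertex set $Z$ onto $\conv Z$.
For some $t$, it has a simplicial approximation $\varphi$ from the $t$-th barycentric subdivision to $\Gamma$.
The map $\varphi$ sends the subdivision of each face $\sigma$ into $\Gamma_\sigma$.
The existence of a simplicial map with this property depends only on the combinatorial type of $\Gamma$ and its subcomplexes $\Gamma_\sigma$.
There are finitely many types, so $t$ can be bounded in terms of $m$ and~$d$.

By $t$ applications of Lemma~\ref{lem:chain}, the processes reach vertices of one simplex in the $t$-th barycentric subdivision of the face spanned by their initial values.
They decide the images of these vertices under~$\varphi$.
\end{proof}

An algorithm with convex validity in $\IR^{d-1}$ can be {\em lifted\/} to $\IR^d$.
The processes run it on their projections and relay their initial points.
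By locality and Carath\'eodory's theorem, a process can write its decision $x$ as a convex combination of at most $d$ affinely independent projections of points that it knows.
It then decides the same combination of these points.
The result is determined by $x$ and at most $d$ initial points, so the lift of a fast algorithm to a small set is fast.

\subsection{Locking a small number of values}

If the processes knew a common bounded set of lines containing their points, the two lemmas would leave only $d(s+1)$ values.
They cannot agree on such a set, so they will try several candidates in turn, one of which is common to all.
As in algorithms based on commit-adopt~\cite{Gaf98}, later attempts must not undo a successful one.
The next lemma ensures this at the price of one value per attempt.

A {\em view\/} of depth $0$ is a value.
A view of depth $i+1$ is a pair $(H,{\cal H})$, where ${\cal H}$ is a finite set of views of depth $i$ and $H\in{\cal H}$.
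A view is {\em admissible\/} for a uniform algorithm ${\cal B}$ if all values in it are possible initial values of~${\cal B}$.
Such a view determines a state of ${\cal B}$: at depth $0$ the initial state, and for $(H,{\cal H})$ the state computed from the state of $H$ on receiving the states of~${\cal H}$.
If ${\cal B}$ has $t$ rounds and $H$ has depth $t$, we write ${\cal B}(H)$ for the resulting decision.

\begin{lem}\label{lem:lock}
Let $K,m,t\geq1$, and suppose that the processes hold at most $K$ distinct values.
In $O(t\log(K+1))$ nonsplit rounds, a uniform algorithm gives each process a triple $(v,b,H)$, consisting of one of these values, a bit, and a view of depth $t$ built from these values, with the following properties.
\begin{enumerate}[(i)]
\item There are at most $K+1$ distinct triples.
\item If the processes started with at most $m$ distinct values, then all bits are~$0$.
\item If some bit is $0$, then there are at most $m+1$ distinct triples.
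\item For every uniform algorithm ${\cal B}$ with $t$ rounds, the values ${\cal B}(H)$ of the admissible views are all decided in one nonsplit execution of ${\cal B}$, whose initial values are among those held by the processes.
\end{enumerate}
\end{lem}

\begin{proof}
Fix total orders on values and on triples.
The processes apply Lemma~\ref{lem:chain} and exchange the resulting sets in one more round.
Each process lets $v$ be the least element of the smallest set that it received.
It sets $b=0$ if all received sets have at most $m$ elements, and $b=1$ otherwise.
If some bit is $0$, then by nonsplitness every process received a set with at most $m$ elements.
Since the sets are nested, at most $m$ distinct values $v$ occur in this case.

Next, the processes perform the round of Lemma~\ref{lem:bit} and set $H=v$.
Properties (i)--(iii) now hold.
Then they repeat the following step $t$ times.
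They apply Lemma~\ref{lem:chain} to their triples, and a process that obtains the set $S$ adopts $(v,b,(H,{\cal H}))$, where $(v,b,H)$ is the least triple in $S$ and ${\cal H}$ is the set of views of the triples in~$S$.
The new triple is a function of $S$, so the number of distinct triples does not increase.
No new bit appears, and hence (i)--(iii) are preserved.

For (iv), let ${\cal C}_t$ be the set of admissible final views, which we may assume nonempty.
For $i<t$, let ${\cal C}_i$ be the union of the sets ${\cal H}$ with $(H,{\cal H})\in{\cal C}_{i+1}$.
These sets are nested and nonempty, so they have a common member.
Choose $N\geq\max_i|{\cal C}_i|$.
We build an execution of ${\cal B}$ in which, after round $i$, each view in ${\cal C}_i$ is represented by its own $N^{t-i}$ processes in the corresponding state.
Start with $N^t$ processes for each value in ${\cal C}_0$.
In round $i+1$, for each $(H,{\cal H})\in{\cal C}_{i+1}$, choose $N^{t-i-1}$ representatives of $H$, disjointly for different views.
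Let them receive from exactly the representatives of the members of~${\cal H}$, and let all other processes receive from everybody.
This graph is nonsplit and has all self-loops, and the chosen processes reach the required states.
\end{proof}

\subsection{Range validity versus convex validity}

\begin{thm}\label{thm:convex}
Fix $d,s\geq1$, and let $\kappa_d=(s+1)\,d(d+1)/2-d+1$.
For every finite set $U\subseteq\IR^d$, a fast algorithm solves $\kappa_d$-set consensus with convex validity on~$U$.
In particular, for $U=\{0,\dots,Q-1\}^d$, anonymous processes that know $n$ can decide in $O(n\lg^{(s)}Q)$ rounds of the rooted model.
\end{thm}

\begin{proof}
We use induction on $d$; the case $d=1$ is Theorem~\ref{thm:scalar}.
For $d\geq2$, let $j=\kappa_{d-1}$ and $w=d(s+1)$, so that $\kappa_d=w+j-1$.

\medskip\noindent{\em Candidate sets of lines.}
The processes run the lift of the algorithm for dimension $d-1$, followed by that of Lemma~\ref{lem:lines}.
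They now hold at most $j(s+1)$ points on at most $j$ lines.
They apply Lemma~\ref{lem:chain} twice.
The first application yields a chain of sets of points.
The second gives each process $p$ a nonempty subfamily of this chain, and these subfamilies have a common member $P^*$.

Process $p$ adopts a point of the smallest set in its subfamily, which is a point of $P^*$.
It also records the family ${\cal L}_p$ of the projections of the sets in its subfamily.
The members of all the families ${\cal L}_p$ form one chain of sets of at most $j$ lines.
The projection $\Lambda^*$ of $P^*$ belongs to every ${\cal L}_p$, and all adopted points lie on lines of $\Lambda^*$.

For each nonempty set $\Lambda$ of at most $j$ lines, define recursively
$$Z(\Lambda)=\Lambda\cup\bigcup_{\emptyset\neq\Lambda'\subsetneq\Lambda}Z^+(\Lambda')\,,$$
where $Z^+(\Lambda')$ is the set of possible decisions of the algorithm of Lemma~\ref{lem:finite} for $Z(\Lambda')$.
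The sizes of these sets are bounded by a constant.

\medskip\noindent{\em Attempts.}
The processes make $j$ attempts, numbered $i=1,\dots,j$.
Let $W_i$ be the set of points that can be held before attempt $i$ in any execution.
For $|\Lambda|=i$, let ${\cal B}_\Lambda$ be the following algorithm, whose possible initial values are the points of $W_i$ on lines of $Z(\Lambda)$.
It runs the lift of the algorithm of Lemma~\ref{lem:finite} for $Z(\Lambda)$, which leaves at most $d$ lines, and then the algorithm of Lemma~\ref{lem:lines}.
It satisfies convex validity and decides at most $w$ points, all on lines of $Z^+(\Lambda)$.
We pad the algorithms of one attempt to a common number $t$ of rounds.

In attempt $i$, the processes apply Lemma~\ref{lem:lock} with $m=w+i-2$.
A process $p$ with triple $(v,b,H)$ adopts ${\cal B}_\Lambda(H)$ if $b=1$, if ${\cal L}_p$ has a member $\Lambda$ of size $i$, and if $H$ is admissible for ${\cal B}_\Lambda$.
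Otherwise it adopts~$v$.
After the last attempt, it decides its current point.
Convex validity follows from property~(iv).

In one execution, at most one set $\Lambda$ of size $i$ occurs, so each triple leads to at most two points.
By (i), an attempt turns $K$ distinct points into at most $2(K+1)$.
Lemma~\ref{lem:lock} can therefore be used with a constant $K$ in every attempt.
The set $W_1$ is small, and so is the collection of sets $\Lambda$ that can occur over all executions.
If $W_i$ is small, then the algorithms ${\cal B}_\Lambda$ of attempt $i$ are fast, with constants independent of $\Lambda$, and so $W_{i+1}$ is small.
Hence the whole algorithm is fast.

\medskip\noindent{\em Agreement.}
Let $i^*=|\Lambda^*|$.
Attempts before $i^*$ use only sets $\Lambda\subsetneq\Lambda^*$, for which $Z^+(\Lambda)\subseteq Z(\Lambda^*)$.
So all points lie on lines of $Z(\Lambda^*)$ when attempt $i^*$ starts.
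In this attempt all processes use $\Lambda^*$ and all views are admissible.
The adopted point is thus the same function of the triple at every process.

If all bits are $1$, then at most $w$ points remain by~(iv).
If some bit is $0$, then at most $m+1=w+i^*-1$ points remain by~(iii).
Every later attempt has $m\geq w+i^*-1$, so by (ii) all its bits are $0$ and it creates no new point.
Hence at most $w+j-1=\kappa_d$ points are decided.
\end{proof}

Consider the least $k$ for which $k$-set consensus can be solved in $O(n\log^{(s)}Q)$ rounds of the rooted model for all~$n$.
With range validity, it equals $sd+1$ by Theorem~\ref{thm:main} and the remark after Lemma~\ref{lem:sperner}.
With convex validity, it lies between $sd+1$ and $(s+1)\,d(d+1)/2-d+1$ by Theorem~\ref{thm:convex}.
We do not know its exact value for $d\geq2$.

\end{document}
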